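# On Finite-Time Angular Speed Estimation by Damping Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence speed of the Ferrante–Besançon angular speed observer is studied, for exact attitude measurements and bounded speed. The observer has a constant gain $K$ in its momentum equation and a nonlinear gain $\Gamma$ that damps the attitude error. We fix $K$ and ask what $\Gamma$ alone can achieve. Linear gains cannot guarantee more than a rate set by $K$ and the inertia. In contrast, given a speed bound, Lipschitz gains attain any uniform exponential rate. Moreover, a single continuous gain makes every solution on $\mathrm{SO}(3)$ converge in finite time, for all $K$, all inertias, and all bounded motions. No gain can guarantee convergence in less than a quarter of the shortest natural period of the error dynamics. On $\mathrm{SO}(2)$, this bound is sharp in the limit of small initial errors.

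## I. Introduction

### A. Background

The angular speed of a rigid body can be recovered from its attitude in several ways. There are quaternion observers [2], almost global observers on $\mathrm{SO}(3)$ [3], and globally exponentially convergent designs, either hybrid [4] or continuous [5]. The observer of Ferrante and Besançon [1] evolves in $\mathbb R^{3\times3}\times\mathbb R^3$ and leaves unusual freedom to the designer. It converges globally for every matrix $K\succ0$ and every continuous positive definite map $\Gamma$. Only linear maps $\Gamma$ are simulated in [1], and a large one is seen to slow the observer down. This raises the question of what a nonlinear $\Gamma$ is good for.

Known results suggest a pessimistic answer. Finite-time observers usually put a non-Lipschitz correction in the speed equation [6], [7], whereas in [1] that correction is linear. The error then behaves as a linear oscillator, with stiffness set by $K$ and damper $\Gamma$. Linear dampers are limited by critical damping; see [8] for two degrees of freedom. Fractional powers do not remove this limit. For $\ddot x+|\dot x|^{\alpha-1}\dot x+x=0$ with $0<\alpha<1$, two exceptional orbits stop in finite time, while other solutions decay only polynomially [9]–[11].

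The closest positive result we know is due to Ghisi, Gobbino, and Haraux [12]. They obtain arbitrarily fast decay with time-dependent linear damping, pulsed according to the constant natural frequencies of the system. Such damping never gives finite-time convergence. Their schedule is also unavailable here, since $\Gamma$ has access to neither the time nor the attitude, and the oscillator changes as the body moves.

### B. Contributions and outline of the paper

We keep the observer and the class of gains of [1], together with its nominal setting: exact measurements, known torque and inertia, and bounded speed. The main results are as follows.

- Given $K$, the inertia, and a speed bound, any uniform exponential rate is attained by a globally Lipschitz $\Gamma$ (Theorem 1).
- One continuous $\Gamma$, independent of all these data, makes every solution on $\mathrm{SO}(3)$ converge in finite time (Theorem 2). No uniform bound on that time is claimed.
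- On $\mathrm{SO}(2)$, with speed gain $\kappa$, explicit gains give settling times that are bounded on bounded sets. As the initial error tends to zero, the worst-case settling time has infimum exactly $\pi/(2\sqrt{2\kappa})$ over all gains (Theorem 3).

Neither of the first two results is possible with a linear gain, or with a gain of the form $\gamma(e)e$ such as a power law (Proposition 1). We are not aware of an earlier result in which continuous autonomous damping alone brings all solutions of a linear oscillator to the origin in finite time.

Section II states the problem. Section III treats $\mathrm{SO}(3)$, and Section IV treats $\mathrm{SO}(2)$.

### C. Notation and Preliminaries

The Euclidean and Frobenius inner products are written $\langle\cdot,\cdot\rangle$, with norm $|\cdot|$. A linear map $B$ has operator norm $\|B\|$ and adjoint $B^*$. We set $[x]_\times y=x\times y$, $\operatorname{vec}([x]_\times)=x$, and $s_\pm=\max\{\pm s,0\}$. The unit sphere of $\mathbb R^{3\times3}$ is $\mathcal S$. The tangent space to $\mathrm{SO}(3)$ at $R$ is $T_R=\{[y]_\times R: y\in\mathbb R^3\}$.

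Differential inequalities for Lipschitz functions are meant almost everywhere. The next property follows by differentiating $F^{1-\eta}$.

**Property 1.** *Let $F$ be locally Lipschitz on an interval starting at $t_0$, and let $C>0$ and $0<\eta<1$. If $\dot F\le-F^\eta/C$ whenever $F>0$, then $F\le0$ from time $t_0+CF(t_0)_+^{1-\eta}/(1-\eta)$ onward.*

## II. Problem Statement and Solution Outline

The body has attitude $R\in\mathrm{SO}(3)$, inertia $J_0\succ0$, and inertial angular momentum $q$. It obeys
$$\dot R=[\omega]_\times R,\qquad \dot q=u,\qquad \omega=RJ_0^{-1}R^\top q. \tag{1}$$
A motion is *bounded* if $|q(t)|\le\bar q$ for some $\bar q$ and all $t\ge0$. With $e=R-\widehat R$, the observer of [1] is
$$\begin{aligned}
\dot{\widehat R}&=[\hat\omega]_\times R+\Gamma(e),\qquad \hat\omega=RJ_0^{-1}R^\top\hat q,\\
\dot{\hat q}&=u+KRJ_0^{-1}R^\top\operatorname{vec}(eR^\top-Re^\top),
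\end{aligned}\tag{2}$$
where $K=K^\top\succ0$. We call $\Gamma$ *admissible* if it is continuous, $\Gamma(0)=0$, and $\langle e,\Gamma(e)\rangle>0$ for $e\ne0$. These are the conditions of [1, Theorem 1].

Define
$$p=K^{-1/2}(q-\hat q),\qquad B(R)p=[RJ_0^{-1}R^\top K^{1/2}p]_\times R.$$
Since $\langle[y]_\times R,e\rangle=y^\top\operatorname{vec}(eR^\top-Re^\top)$, the errors satisfy
$$\dot e=w-\Gamma(e),\qquad \dot p=-B(R)^*e,\qquad w:=B(R)p\in T_R. \tag{3}$$
Put $r=|e|$ and $N=\sqrt{r^2+|p|^2}$. Then
$$\tfrac{d}{dt}N^2=-2\langle e,\Gamma(e)\rangle. \tag{4}$$
Hence $N$ is nonincreasing and maximal solutions are complete. Solutions need not be unique, and our convergence statements cover all of them. The *settling time* of a solution is the first time at which $N=0$.

Along motions with $|q|\le\bar q$, there is $a\ge1$, depending only on $J_0,K,\bar q$, such that
$$|p|/a\le|w|\le a|p|,\qquad |\dot R|\le a,\qquad |\dot p|\le aN,\qquad|\dot w|\le aN. \tag{5}$$

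The following lemma is essentially [1, Theorem 1]. We prove it because no exosystem is imposed on $u$ here.

**Lemma 1.** *For admissible $\Gamma$, $N(t)\to0$, uniformly over bounded sets of initial errors and over motions with $|q|\le\bar q$.*

*Proof.* Otherwise, the Arzelà–Ascoli theorem gives a Lipschitz curve $R$ and a bounded solution of (3) with $\inf N>0$. By (4) and Barbalat's lemma, $e\to0$. Since $\dot e$ is uniformly continuous, also $\dot e\to0$. Thus $w\to0$ and $p\to0$, a contradiction. ∎

Our problem is to make $N$ decay quickly with $K$ fixed. The difficulty is that $p$ moves only through $e$, so damping $e$ too early freezes $p$.

We therefore damp strongly except in a sequence of thin spherical layers. Across each layer, the direction of $e$ is steered many times around a fixed loop. If $p$ is not small, some direction on this loop makes $w$ push $e$ outward. Thus $e$ is held in the layer until it has removed most of $p$. Scanning a fixed list of candidates is an idea from universal adaptive stabilization [13]. Here the radius $|e|$ serves as the index of the list.

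## III. Analysis of the Observer

### A. Limitations

Let $b=\sqrt{2\|K\|}\,\|J_0^{-1}\|=\max_R\|B(R)\|$. This is the largest natural frequency of (3) with the body at rest.

**Proposition 1.** *Let $\Gamma$ be admissible.*

*(i) If $e(0)=0$, then $|p(t)|\ge|p(0)|\cos bt$ for $0\le t\le\pi/(2b)$.*

*(ii) If $\Gamma$ is linear, the body is at rest, and all solutions are $O(\exp(-\rho t))$, then $\rho\le17b$.*

*(iii) Let $\Gamma(e)=\gamma(e)e$ with $\gamma$ scalar. For each $\Omega>b$, there are a torque-free spin of speed $\Omega$ and a solution such that*
$$|p(t)|\ge\exp\Big(-\frac{2b^2\Omega}{\Omega^2-b^2}\,t\Big)\qquad\forall t\ge0.$$

*Proof.* (i) While $p\neq0$, we have $\dot r\le b|p|$ and $\frac d{dt}|p|\ge-br$. Hence $\frac d{dt}\arctan(r/|p|)\le b$, so $r\le|p|\tan bt$. Integrating $\frac d{dt}|p|\ge-b|p|\tan bt$ gives the claim.

(ii) Assume $\rho>0$. Let $A$ be the $12\times12$ matrix of (3), and let $U$ be a triangular Schur form of $A^{-1}$. Then $|U_{ii}|\le1/\rho$. From $A+A^\top\preceq0$ we get $U+U^*\preceq0$, and the $2\times2$ principal minors give $|U_{ij}|\le2/\rho$ for $i<j$. Thus
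$$\|A^{-1}\|\le\sqrt{12+4\cdot66}/\rho\le17/\rho.$$
On the other hand, $|A(0,p)|\le b|p|$ implies $\|A^{-1}\|\ge1/b$.

(iii) Let $k$ and $j$ be unit eigenvectors for the largest eigenvalues of $K$ and $J_0^{-1}$, respectively. Take the torque-free motion $R(t)=\exp(\Omega t[k]_\times)R_0$, with $R_0j=k$. Then (3) has solutions of the form
$$e=(x_1[k]_\times+x_2[k]_\times^2)R/\sqrt2,\qquad p=x_3k,$$
where
$$\dot x_1=\Omega x_2+bx_3-\gamma x_1,\qquad\dot x_2=-\Omega x_1-\gamma x_2,\qquad\dot x_3=-bx_1.$$
Start from $x=(0,0,1)$ and let $H=\Omega x_3-bx_2-\Omega N$. While $x_3>0$,
$$\dot H=\gamma(bx_2+\Omega r^2/N)\ge-\gamma H,$$
because $r^2/N\ge N-x_3$. Since $H(0)=0$, it follows that $H\ge0$, and so $\Omega N\le\Omega x_3+br$. Squaring gives $r\le2b\Omega x_3/(\Omega^2-b^2)$. The claim follows from $\dot x_3\ge-br$. ∎

**Remark 1.** By (i), settling times cannot tend to zero with the initial error. Hence finite-time convergence of (3) cannot be proved through the usual Lyapunov inequality $\dot V\le-V^\eta/C$ of [14].

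### B. Construction of the gain

The loop must lie strictly on one side of each tangent space $T_R$, yet make an acute angle somewhere with every tangent vector. There is room for such a loop because $\widehat R$ is not confined to $\mathrm{SO}(3)$.

**Lemma 2.** *There exist $\sigma\in(0,1)$, a smooth map $\nu:\mathrm{SO}(3)\to\mathcal S$, and a Lipschitz $1$-periodic map $\ell:\mathbb R\to\mathcal S$ such that, for all $R\in\mathrm{SO}(3)$ and $W\in T_R$,*
$$\langle\nu(R),W\rangle=0,\qquad\min_y\langle\nu(R),\ell(y)\rangle\ge\sigma,\qquad\max_y\langle W,\ell(y)\rangle\ge\sigma|W|.$$

*Proof.* For $X\in\mathbb R^{3\times3}$, split the lower right $2\times2$ block $X'$ orthogonally as $X^++X^-$. Here $X^+$ is a multiple of a rotation, and $X^-$ is symmetric and traceless. Then $2|X^\pm|^2=|X'|^2\pm2\det X'$. Let $X^0=(X_{12},X_{13},X_{21},X_{31})$. The closed convex cones
$$\mathcal C^\pm=\Big\{X:\ X_{11}\ge\sqrt{4|X^\pm|^2+\tfrac14|X^\mp|^2+|X^0|^2}\Big\}$$
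are dual to each other. We claim that both meet $T_R$ only at zero.

Let $W=[k]_\times R$ with $|k|=1$, and put $j=R^\top k$. Then $WW^\top=I-kk^\top$ and $W^\top W=I-jj^\top$, and the cofactor matrix of $W$ is $kj^\top$. Hence $|W'|^2=W_{11}^2+k_1^2+j_1^2$ and $\det W'=k_1j_1$, so
$$2|W^\pm|^2=W_{11}^2+(k_1\pm j_1)^2.$$
If $W\in\mathcal C^\pm$, then $W_{11}\ge2|W^\pm|\ge\sqrt2|W_{11}|$. This forces $W_{11}=0$ and then $W=0$, which proves the claim.

The compact convex set $\mathcal D=\{X\in\mathcal C^+:X_{11}=1\}$ is therefore disjoint from $T_R$. By strict separation, some vector of $T_R^\perp$ has positive inner product with all of $\mathcal D$. Its projection onto $T_{R'}^\perp$ keeps this property for $R'$ near $R$. A partition of unity and a normalization give $\nu$, with $\langle\nu(R),X\rangle$ uniformly positive on $\mathrm{SO}(3)\times(\mathcal C^+\cap\mathcal S)$.

Finally, each unit $W\in\bigcup_RT_R$ satisfies $-W\notin\mathcal C^-$. By duality, $\langle W,X\rangle>0$ for some $X\in\mathcal D$. By compactness, finitely many such $X$ serve all $W$, with a uniform margin. Join them by a closed polygon in $\mathcal D$ and normalize it to obtain $\ell$. ∎

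Fix $L\ge16/\sigma$ so large that
$$(L/2)^{-\sigma^2/32}\le\sigma^2/32. \tag{6}$$
For $n\in\mathbb Z$, set $v_n=L^{-3n}$ and call $[v_n,v_{n-1}]$ the $n$th *shell*. The design parameters are integers $m_n\ge2$ satisfying $m_n\le m_{n+1}\le3m_n$, with $m_n^9v_n\to0$ as $n\to\infty$.

On the $n$th shell, write $m=m_n$. Define the damping $g(r)$ and the steering gain $\lambda(r)$ by affine interpolation of the following values.

| $r/v_n$ | $1$ | $1+m^{-2}$ | $1+2m^{-2}$ | $1+3m^{-2}$ | $L$ | $2L$ | $L^2$ | $L^3$ |
|---|---|---|---|---|---|---|---|---|
| $g$ | $m$ | $1/m$ | $1/m$ | $m$ | $m$ | $m$ | $m$ | $m_{n-1}$ |
| $\lambda$ | $m^9$ | $m^9$ | $m^9$ | $m^9$ | $m^9$ | $m$ | $m$ | $m_{n-1}^9$ |

Thus $0<g\le\lambda$ and $m\le\lambda\le m^9$ on this shell. We call the interval where $g=1/m$ the *notch*. Set
$$c(r)=\begin{cases}\ell\big(m^7(r/v_n-1)\big)&\text{in the notch},\\ \ell(0)&\text{elsewhere}.\end{cases}$$
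The map $c$ is continuous and runs $m^5$ times around the loop across the notch.

With $\theta=e/r$ and $s=\langle\theta,c(r)\rangle$, the gain is
$$\Gamma(e)=g(r)\,e+\lambda(r)\big(s_+e-r\,c(r)\big),\qquad\Gamma(0)=0. \tag{7}$$
It is locally Lipschitz away from zero, and it satisfies $|\Gamma(e)|\le3\lambda r$ and $\langle e,\Gamma(e)\rangle=(g+\lambda s_-)r^2$. Hence it is admissible. For $r>0$, (3) gives
$$\dot r=\langle\theta,w\rangle-(g+\lambda s_-)r,\qquad\dot\theta=P_\theta\big(w/r+\lambda c\big), \tag{8}$$
where $P_\theta$ is the orthogonal projection onto $\theta^\perp$. Moreover, by (4),
$$\tfrac d{dt}N^2\le-2v_n^2/m_n\qquad\text{whenever } r\ge v_n. \tag{9}$$

### C. Crossing one shell

In the rest of Section III, $C$ denotes positive constants depending only on $a$ and on the fixed objects $\sigma,\nu,\ell,L$. The number $m_*$ is a sufficiently large constant of the same kind. Lemmas 3–5 concern a solution of (3), (7) such that
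$$N(t)>0\ \text{ for all }t\ge0,\qquad m_n\ge m_*\ \text{ whenever }v_n<N(0). \tag{10}$$
In particular, $\lambda(r)\ge m_*$ along the solution whenever $r>0$.

To prevent $e$ from collapsing while $p$ is still large, we follow the function
$$Y=\langle\zeta,e\rangle,\qquad\zeta=\nu(R)+\frac{\sigma}{8a}\frac wN.$$
By (5) and Lemma 2, $|\zeta|\le2$ and $\langle\zeta,c\rangle\ge7\sigma/8$. In particular, $|Y|\le2r$.

**Lemma 3.** *With $\mu=\sigma/(8a^3)$,*
$$\dot Y\ge\lambda(r)\big(\sigma r/2-2Y_+\big)+\mu N, \tag{11}$$
*where the first term is read as zero if $r=0$. Once $Y$ is nonnegative, it is positive at all later times. Whenever $Y>0$, one has $1+s\ge\sigma^2/16$.*

*Proof.* Since $\nu(R)\perp w$,
$$\langle\zeta,w\rangle\ge\mu|p|^2/N\ge\mu(N-r).$$
This proves (11) when $r=0$. For $r>0$, (4) gives $|\dot N|\le2\lambda N$, so (5) yields $|\dot\zeta|\le C+\sigma\lambda/4$. Also,
$$-\langle\zeta,\Gamma(e)\rangle=-(g+\lambda s_+)Y+\lambda r\langle\zeta,c\rangle\ge-2\lambda Y_++\tfrac78\sigma\lambda r.$$
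Adding these estimates gives
$$\dot Y\ge(\tfrac58\sigma\lambda-C)r-2\lambda Y_++\mu N,$$
and (11) follows from $\lambda\ge m_*$.

In particular, $\dot Y>0$ whenever $Y=0$, which proves the second claim. If $Y>0$, then $2|\theta+c|\ge\langle\zeta,\theta+c\rangle\ge7\sigma/8$. The last claim follows from $1+s=|\theta+c|^2/2$. ∎

For the next two lemmas, fix $\bar t$ with $Y(\bar t)>0$ and consider any $n$ such that $4Lv_n<Y(\bar t)$. Then $r(\bar t)>2Lv_n$, so $m_n\ge m_*$. Let $t_n$ be the first time after $\bar t$ at which $r=v_n$. It is finite by (9).

**Lemma 4.** *One has $|p(t_n)|\le Cv_n/m_n$. In particular, $N(t_n)\le2v_n$.*

*Proof.* Write $v=v_n$ and $m=m_n$.

*Step 1: a rough bound on the error.* Since $Y(t_n)\le2v$, there is a first time $\tau_0\in(\bar t,t_n)$ at which $Y=4Lv$. On $[\bar t,\tau_0]$ we have $r\ge Y/2\ge2Lv$.

At $\tau_0$ we have $\dot Y\le0$, so (11) gives $r\le16Lv/\sigma\le L^2v$. Hence $\lambda(r(\tau_0))=m$, and (11) now gives $\mu N(\tau_0)\le8Lmv$. Therefore
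$$N(t)\le Cmv\qquad\forall t\ge\tau_0. \tag{12}$$

*Step 2: alignment with the loop.* Let $\tau_1>\tau_0$ be the last time before $t_n$ at which $r=Lv$. Let $\tau_2$ be the first time after $\tau_1$ at which $r=2v$. On $[\tau_1,t_n]$,
$$v\le r\le Lv,\qquad\lambda=m^9,\qquad g\le m,\qquad|w|\le Cmv.$$
By (8), $\dot r\ge-2m^9r$ there, so $\tau_2-\tau_1\ge\log(L/2)/(2m^9)$.

On $[\tau_1,\tau_2]$ the vector $c$ is constant. Thus (8) and Lemma 3 give
$$\dot s\ge m^9(1-s^2)-Cm\ge\tfrac{\sigma^2}{16}m^9(1-s)-Cm.$$
Integrating and using (6), we get
$$1-s(\tau_2)\le2(L/2)^{-\sigma^2/32}+Cm^{-8}\le\sigma^2/8.$$

On $[v,Lv]$, the map $c$ has Lipschitz constant at most $Cm^7/v$. When $s\ge0$, (8) gives $|\dot r|\le Cmv$. So at times in $[\tau_2,t_n]$ with $0\le s\le1-\sigma^2/8$,
$$\dot s\ge m^9\sigma^2/8-Cm^8>0.$$
Consequently $s\ge1-\sigma^2/8$ throughout, that is,
$$|\theta-c(r)|\le\sigma/2\qquad\text{on }[\tau_2,t_n]. \tag{13}$$

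*Step 3: crossing the notch.* By (9) and (12), $t_n-\tau_2\le Cm^3$. Divide the notch into $m^5$ equal intervals, on each of which $c$ runs once around the loop. The first hitting times of their endpoints after $\tau_2$ are ordered. Hence two consecutive ones, $\tau<\tau'$, satisfy $\tau'-\tau\le Cm^{-2}$. By (5) and (12),
$$|w(t)-w(\tau)|\le Cv/m\qquad\forall t\in[\tau,\tau'].$$

By Lemma 2, some $r_*\in[r(\tau'),r(\tau))$ satisfies $\langle w(\tau),c(r_*)\rangle\ge\sigma|w(\tau)|$. At the first time after $\tau$ at which $r=r_*$, we have $\dot r\le0$, $s_-=0$, and $g=1/m$. At that time, (8) and (13) give
$$\frac{2v}m\ge\langle\theta,w\rangle\ge\frac\sigma2|w(\tau)|-\frac{Cv}m.$$
Thus $|p(\tau)|\le Cv/m$. Since $N$ is nonincreasing and $r(\tau)\le(1+2m^{-2})v$,
$$|p(t_n)|^2=N(t_n)^2-v^2\le|p(\tau)|^2+r(\tau)^2-v^2\le Cv^2/m^2.\qquad∎$$

**Lemma 5.** *One has $t_{n+1}-t_n\le C/m_n$.*

*Proof.* Again write $v=v_n$ and $m=m_n$. By (9),
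$$\tfrac d{dt}N^2\le-v^2/(Cm)\qquad\text{on }[t_n,t_{n+1}]. \tag{14}$$
Let $\tau\in(t_n,t_{n+1})$ be the first time at which $r=(1+3m_{n+1}^{-2})v_{n+1}$.

By Lemma 4, $N(t_n)^2-v^2\le Cv^2/m^2$. So (14) shows that the part of $[t_n,\tau]$ on which $N\ge v$ has length at most $C/m$. On the remaining part, $r(\tau)\le r\le N<v$. There $g\ge m$ and $\frac d{dt}N^2\le-2mv_{n+1}^2$, so this part also has length at most $C/m$.

Hence $\tau-t_n\le C/m$, and (5) gives
$$|p(\tau)|\le|p(t_n)|+2av(\tau-t_n)\le Cv/m.$$
It follows that $N(\tau)^2-v_{n+1}^2\le Cv^2/m^2$. As $N(t_{n+1})\ge v_{n+1}$, (14) yields $t_{n+1}-\tau\le C/m$. ∎

### D. Arbitrary rates and finite-time convergence

A constant sequence $m_n$ gives an exponential rate proportional to its value.

**Theorem 1.** *Let $J_0\succ0$, $K\succ0$, $\bar q>0$, and $\rho>0$. There exist a globally Lipschitz admissible $\Gamma$ and $M>0$ such that, along every motion with $|q|\le\bar q$, every solution of (3) satisfies*
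$$N(t)\le M\exp(-\rho t)N(0)\qquad\forall t\ge0.$$

*Proof.* Take (7) with $m_n=m\ge m_*$ for all $n$. Then $\Gamma(L^3e)=L^3\Gamma(e)$, so $\Gamma$ is globally Lipschitz. Every nonzero solution therefore satisfies (10). Below, $M_1,M_2,M_3$ depend on $m$ and $a$, but not on the solution.

Let $t^*=\inf\{t\ge0:Y(t)\ge0\}\in[0,\infty]$. Before $t^*$, (11) gives $\dot Y\ge\sigma m|Y|/4+\mu N$. Hence $|Y(t)|\le2N(0)\exp(-\sigma mt/4)$. Integration over $[t,t+1]$ also gives $\mu N(t+1)\le|Y(t)|$ when $t+1\le t^*$. Thus
$$N(t)\le M_1\exp(-\sigma mt/4)N(0)\qquad\text{for }t\le t^*. \tag{15}$$

Suppose $t^*<\infty$. After $t^*$ we have $\dot Y\ge-2m^9Y+\mu N$. Since $N$ is nonincreasing, $Y(\bar t)\ge N(\bar t)/M_2$ at $\bar t=t^*+1$. Let $n$ be the least integer with $4Lv_n<Y(\bar t)$. Then
$$N(\bar t)/(4L^4M_2)\le v_n\le N(\bar t)/2,$$
so (9) gives $t_n-t^*\le M_3$. By Lemmas 4 and 5,
$$N(t^*+M_3+iC/m)\le N(t_{n+i})\le2v_{n+i}\le L^{-3i}N(t^*),\qquad i=0,1,\dots$$
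Together with (15), this gives uniform exponential decay at rate $m\min\{\sigma/4,\,3\log L/C\}$. This rate exceeds $\rho$ for large $m$. ∎

If instead $\sum_{n\ge0}1/m_n<\infty$, infinitely many shells are crossed in finite time.

**Theorem 2.** *Let $\Gamma$ be the admissible gain (7) with $m_n=\max\{n,2\}^2$. For all $J_0\succ0$ and $K\succ0$, every bounded motion of (1), and every solution of (2), there is $T<\infty$ such that*
$$\hat\omega(t)=\omega(t),\qquad\widehat R(t)=R(t)\qquad\forall t\ge T.$$

*Proof.* Suppose that $N$ never vanishes. By Lemma 1, after shifting time we may assume (10) and $N(0)<\exp(-2)$.

We first show that $Y$ becomes positive. Otherwise, Lemma 3 gives $Y<0$ at all times, so $y=-Y/2$ lies in $(0,r]$. Our choice of $m_n$ gives $\lambda(r)\ge\log^2(1/r)/C$ for $r<1$. The function $r\log^2(1/r)$ is increasing on $(0,\exp(-2))$. Hence (11) implies
$$\dot y\le-y\log^2(1/y)/C.$$
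The positive function $1/\log(1/y)$ then has derivative at most $-1/C$ on $[0,\infty)$, which is impossible.

So $Y(\bar t)>0$ for some $\bar t$, and Lemmas 4 and 5 apply to all large $n$. Since $t_{n+1}-t_n\le C/n^2$, the times $t_n$ have a finite limit $T$. Since $N(t_n)\le2v_n\to0$, we get $N(T)=0$, a contradiction. Thus $N$ vanishes at some time, and it stays zero by (4). ∎

**Remark 2.** This gain grows almost linearly at the origin: $|\Gamma(e)|=O(|e|\log^{18}(1/|e|))$. Its constants are very large, however. Theorems 1 and 2 establish what the structure (2) permits and are not meant as tuning rules.

## IV. Optimal Settling Time on SO(2)

For rotations about a fixed axis, let $\dot R=\omega SR$ and $\dot\omega=u/J$, where $S=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$ and $|\omega|\le\Omega$. The observer of [1, Section IV], with the known torque included, is
$$\dot{\widehat R}=\hat\omega SR+\Gamma(e),\qquad\dot{\hat\omega}=u/J+\kappa\langle e,SR\rangle,\qquad e=R-\widehat R.$$
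Set $p=(\omega-\hat\omega)/\sqrt\kappa$, $b=\sqrt{2\kappa}$, and $f=SR/\sqrt2$. Then
$$\dot e=w-\Gamma(e),\qquad\dot p=-b\langle f,e\rangle,\qquad w=bpf,$$
with $|f|=1$ and $|\dot f|\le\Omega$. Lemma 1 and Proposition 1(i) hold with the same proofs.

Let $T_\Gamma(\delta)$ be the supremum of the settling times over all such motions and all solutions with $N(0)\le\delta$. By Proposition 1(i), every admissible gain satisfies
$$T_\Gamma(\delta)\ge\pi/(2b)\qquad\forall\delta>0. \tag{16}$$

### A. Construction of the gain

As in [12], we let the energy flow from $p$ to $e$ for a quarter period and then remove it. The right moment must now be detected from $e$. For this we use the space $\Upsilon$ of symmetric traceless matrices, which appears in [1] as the singular set of the projection onto $\mathrm{SO}(2)$. It is orthogonal to every possible $w$, so it supplies two spare states.

Write $e=(z,h)\in\operatorname{span}\{I,S\}\oplus\Upsilon$, and identify each summand isometrically with $\mathbb R^2$. The vectors $f$ and $w$ lie in the first summand. Fix $\alpha\in(0,1)$, put $\beta=\sqrt{1-\alpha^2}$, and use the orthonormal coordinates
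$$x=\alpha z+\beta h,\qquad\xi=\beta z-\alpha h.$$
If $\Gamma=(\Gamma_x,\Gamma_\xi)$ in these coordinates, then
$$\dot x=\alpha w-\Gamma_x,\qquad\dot\xi=\beta w-\Gamma_\xi,\qquad\dot p=-b\langle f,\alpha x+\beta\xi\rangle. \tag{17}$$

In this section, set
$$r=|x|,\qquad\theta=x/r,\qquad\hat w=\xi/|\xi|^{2/3},\qquad c=\hat w/\max\{|\hat w|,r^{5/4}\},$$
with $\hat w=0$ at $\xi=0$. Let $\chi:\mathbb R_{\ge0}\to[0,1]$ be continuous, equal to $1$ on $[0,3]$ and to $0$ on $[4,\infty)$. Define
$$\Gamma_\xi=\beta\hat w,\qquad\Gamma_x=r^2x+r^{2/3}\Big(\chi\big(|\hat w|/r^{5/4}\big)\theta+\langle\theta,c\rangle_+\theta-c\Big), \tag{18}$$
with $\Gamma_x=0$ at $x=0$. This gain is admissible, because
$$|\Gamma_x|\le r^3+3r^{2/3},\qquad\langle e,\Gamma(e)\rangle\ge r^4+\beta|\xi|^{4/3}.$$
It depends on neither $\kappa$ nor $\Omega$.

### B. Sharpness of the quarter period

**Theorem 3.** *For all $\kappa,\Omega>0$, the gain (18) satisfies $T_\Gamma(\delta)<\infty$ for every $\delta>0$, and*
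$$\lim_{\delta\to0^+}T_\Gamma(\delta)\le\frac{\pi}{2\alpha^2b}.$$
*Consequently,*
$$\inf_{\Gamma\ \mathrm{admissible}}\ \lim_{\delta\to0^+}T_\Gamma(\delta)=\frac\pi{2\sqrt{2\kappa}}.$$

*Proof.* By Lemma 1 and (16), it suffices to prove the upper bound on the limit. Take a solution with $N(0)\le\delta$, where $\delta$ is small, and work on the interval where $N>0$. The constants $C$ now depend only on $\alpha,b,\Omega$. The symbol $o(1)$ refers to $\delta\to0$, uniformly over motions and solutions. Note that $|\dot w|\le CN$. Each step below starts when the previous one ends.

*Step 1: $\hat w$ tracks $w$.* Let $\Psi(y)=|y|^2y$, so that $\xi=\Psi(\hat w)$. Put $D=\xi-\Psi(w)$ and $E=|\hat w-w|$. Integrating the Jacobian $|y|^2I+2yy^\top$ along the segment from $w$ to $\hat w$ gives $D=G(\hat w-w)$, where
$$\gamma I\preceq G\preceq3\gamma I,\qquad\gamma=\int_0^1|w+\tau(\hat w-w)|^2d\tau\in\big[E^2/12,\ (E+|w|)^2\big].$$
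Therefore
$$\langle D,\hat w-w\rangle\ge|D|E/3,\qquad E^3/12\le|D|\le C(E^3+N^2E). \tag{19}$$

Let $F=|D|-N^{9/2}$. When $F>0$, we have $N\le|D|^{2/9}$ and $|D|\le C\delta$, so (19) gives $E\ge|D|^{5/9}/C$. By (17), $|\dot D+\beta(\hat w-w)|\le CN^3$. Also, $|\dot N|\le|\Gamma(e)|\le C$. Hence
$$\dot F\le-\beta E/3+CN^3\le-|D|^{5/9}/C+C|D|^{2/3}.$$
For small $\delta$, this gives $\dot F\le-F^{5/9}/C$. By Property 1, $F\le0$ after a time $o(1)$. From then on,
$$|\hat w-w|\le CN^{3/2},\qquad|\xi|\le CN^3. \tag{20}$$
In particular, $N^2=(1+o(1))(r^2+p^2)$.

*Step 2: $p$ acquires a fixed sign.* Now let $F=2r^{5/4}-|w|$. When $F>0$, (20) gives $N\le2r$ and $|\hat w|\le3r^{5/4}$. Thus $\chi=1$ and $\dot r\le|w|-r^{2/3}\le-r^{2/3}/2$. It follows that
$$\dot F\le-\tfrac54r^{11/12}+Cr\le-F^{11/15}/C.$$
After a further time $o(1)$, we therefore have $|w|\ge2r^{5/4}$, and so $N\le C|w|^{4/5}$.

Hence $p\ne0$ as long as $N>0$. Replacing $(p,f)$ by $(-p,-f)$ if needed, assume $p>0$. By (20),
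$$|\hat w-w|=o(1)|w|,\qquad c=\hat w/|\hat w|=f+o(1).$$

*Step 3: $x$ aligns with $f$.* Let $F=\alpha r-\langle f,x\rangle$ and $s=\langle f,\theta\rangle$. When $F>0$, we have $r>0$, $s<\alpha$, and
$$\dot x=\alpha bpf-(r^3+\chi r^{2/3})\theta+r^{2/3}\big(f-s_+\theta+o(1)\big).$$
The first two terms have nonpositive inner product with $\alpha\theta-f$. For the third,
$$\langle\alpha\theta-f,f-s_+\theta\rangle=-\alpha s_--1+s_+^2\le-\beta^2.$$
Thus
$$\dot F\le-(\beta^2-o(1))r^{2/3}+\Omega r\le-F^{2/3}/C.$$
After a further time $o(1)$, we have $\langle f,x\rangle\ge\alpha r$.

*Step 4: the quarter period.* Now $\langle\theta,c\rangle>0$ whenever $r>0$. Moreover, $\chi=0$ whenever $|w|\ge5r^{5/4}>0$. Hence (17) gives
$$\dot p\le-\alpha^2br+CN^3,\qquad\text{and}\qquad\dot r\ge\alpha^2bp-r^3\ \text{ if }\ |w|\ge5r^{5/4}>0. \tag{21}$$
The zeros of $r$ are isolated, since $\dot x=\alpha w\ne0$ there. So, while $|w|\ge5r^{5/4}$,
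$$\tfrac d{dt}\arctan(r/p)\ge\alpha^2b-C\delta^2.$$
This angle lies in $[0,\pi/2)$. The region $|w|\le5r^{5/4}$ is therefore reached within a time $\pi/(2\alpha^2b)+o(1)$, unless $N$ has already vanished.

On the boundary of this region, (21) gives $\dot r>0$ and $\dot p<0$, so the solution cannot leave it. Inside it, $N\le2r$ and
$$\dot p\le-\alpha^2br/2\le-p^{4/5}/C.$$
By Property 1, $p$ can stay positive only for a further time $o(1)$. Since $p>0$ as long as $N>0$, the settling time is at most $\pi/(2\alpha^2b)+o(1)$. ∎

## V. Conclusion

For bounded motions and exact measurements, the nonlinear gain of the Ferrante–Besançon observer is enough for finite-time convergence, however small the momentum gain is. Given a speed bound, Lipschitz gains achieve any uniform exponential rate. The momentum gain does impose a delay of a quarter period, and on $\mathrm{SO}(2)$ this bound is sharp for small initial errors.

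The construction of Section IV does not carry over to $\mathrm{SO}(3)$, where the tangent spaces span all of $\mathbb R^{3\times3}$ and leave no spare states. We do not know whether an admissible gain on $\mathrm{SO}(3)$ can have settling times that are bounded on bounded sets of initial errors.
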